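# Efficient selection of the bandwidth and weights for long run covariance estimation with functional ARMA series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long run covariance of a vector autoregression can be estimated at the rate $T^{-1/2}$. We show that this fails for functional autoregressions, and we find the exact cost. In an arbitrarily small neighborhood of a functional AR($p$) model with square integrable kernels, the smallest worst case squared error of any estimator is asymptotically
$$2p\,\big(\|C\|^2+(\operatorname{tr}C)^2\big)\,\frac{\log T}{T\log\log T},$$
even if the innovations are known to be Brownian motions. We also find the minimax rate under every bound on the singular values of compact autoregressive operators. One lag window estimator attains all of these limits by selecting its weights together with its bandwidth. It uses no pilot estimate, model order or principal components, needs only $4+\delta$ moments, and satisfies an oracle inequality for general weakly dependent series. For Gaussian autoregressions of order one, we give a necessary and sufficient condition for the rate $T^{-1/2}$ to be locally attainable, and show that it fails for a generic kernel.

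## 1. Introduction

Inference for a stationary series of curves $X_1,\dots,X_T$ usually requires an estimate of the long run covariance $C$, the limiting covariance of the normalized sample mean. In finite dimensions there are two standard routes. One sums sample autocovariances against a weight function, with a bandwidth chosen from the data [1, 20, 22]. The other fits an autoregression, possibly as a prewhitening step [2]. When the autoregression is correct, the long run covariance of the fitted model has squared error of order $1/T$, and no bandwidth is needed.

The first route was extended to functional data in [3, 10, 21]. Rice and Shang [23] developed a plug-in bandwidth for weight functions of finite order $\mathfrak q$, for which the best squared error has order $T^{-2\mathfrak q/(2\mathfrak q+1)}$. Flat-top weights [11, 27] improve this to $\log T/T$ when the autocovariances decay geometrically. For scalar series with such decay, exact minimax constants for the integrated error of a spectral density estimate are known [6]. Kartsioukas, Stoev and Hsing [12] obtained minimax rates for functional series with polynomial decay.

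These results do not say how well $C$ can be estimated in the basic model of the subject, the functional ARMA process [4]. The second route is obstructed there, because estimating an autoregressive operator is an ill-posed problem. Minimax rates for prediction were found recently by Mas and Roche [16]. To our knowledge, it was not known whether $C$ admits a root-$T$ estimator, or whether a well chosen bandwidth comes close to the best possible procedure.

We settle both questions. Suppose that the singular values of the autoregressive operators are bounded by a positive sequence $s_j\downarrow0$, and let $k_T$ be the first $k$ with $s_k^{2k}\le1/T$. Then the minimax squared error has order $k_T/T$, which lies strictly between $1/T$ and $\log T/T$. When $\log(1/s_j)$ varies slowly we find the exact constant. The classical windows miss this rate at every fixed choice of bandwidth, but a window with data driven weights attains it, constant included. The obstruction is that a curve can store its own past in directions that carry almost no noise. A first order model can therefore contain a hidden autoregression of order about $k_T$.

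Several ideas are borrowed. Extrapolation of partial sums is classical [24], and was applied to scalar ARMA spectra by Morton and Gray [18]. Lemma 4.4 is a version, with small coefficients, of the superlinear convergence of polynomial iterations for compact operators [17, 19]. The stopping rule is of Lepski's type [14], and Theorem 2.1 uses the commutation device of [7]. The moment bounds follow [15]. In Theorem 2.4, predictable weights are used as in [5], and the criterion is a range condition of the kind studied in [25].

Section 2 gives the method and the results, Section 3 treats examples, and Section 4 contains the proofs.

## 2. Statement of method and main results

Let $\mathbb H=L^2[0,1]$ and $(x\otimes y)z=\langle y,z\rangle x$. We write $\|\cdot\|$ for the norm of $\mathbb H$ and for the Hilbert–Schmidt norm, which is the $L^2[0,1]^2$ norm of the kernel. The operator norm is $\|\cdot\|_\infty$, and $\nu_b(Y)=(E\|Y\|^b)^{1/b}$. For a stationary series with mean $\mu$, put
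$$\gamma_\ell=E[(X_\ell-\mu)\otimes(X_0-\mu)],\qquad C=\sum_{\ell\in\mathbb Z}\gamma_\ell,\qquad \sigma^2(C)=\|C\|^2+(\operatorname{tr}C)^2 .$$
For $\ell\ge0$, let
$$\hat\gamma_\ell=\frac1T\sum_{t=\ell+1}^T(X_t-\bar X)\otimes(X_{t-\ell}-\bar X),\qquad \hat\gamma_{-\ell}=\hat\gamma_\ell^* .$$
Set $C_k=\sum_{|\ell|\le k}\gamma_\ell$ and $\tau=\operatorname{tr}\gamma_0$, with sample versions $\hat C_k$ and $\hat\tau$.

Our windows are indexed by
$$\mathcal A_h=\Big\{(a_0,\dots,a_h)\in\mathbb R^{h+1}:\ \sum_ja_j=1,\ \ \sum_j(j+1)|a_j|\le10\Big\}.$$
Any constant that is at least 2 may replace 10. Padding with zeros gives $\mathcal A_h\subset\mathcal A_{h+1}$. For a sequence $u$, write $u^a_\ell=\sum_ja_ju_{\ell-j}$. Then
$$\hat C_h^a=\sum_{|\ell|\le h}(a_0+\dots+a_{h-|\ell|})\,\hat\gamma_\ell$$
is a lag window estimator with bandwidth $h$. For $k\ge h$,
$$\hat C_k^a-\hat C_h^a=\sum_{\ell=h+1}^k\big(\hat\gamma_\ell^a+(\hat\gamma_\ell^a)^*\big),\qquad C-C_h^a=\sum_{\ell>h}\big(\gamma_\ell^a+(\gamma_\ell^a)^*\big).\tag{2.1}$$
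We look for the shortest window whose omitted terms cannot be told apart from noise.

*Bandwidth and weight selection method:*

1. For $1\le h\le T$ and $a\in\mathcal A_h$, call $(h,a)$ *accepted* if
$$\Big\|\sum_{\ell=h+1}^k\hat\gamma_\ell^a\Big\|^2\le\hat\tau^2\,\frac{(k-h)\log k}{T}\qquad\text{for all }h<k\le T.\tag{2.2}$$
2. Let $\hat h$ be the smallest $h$ that occurs in an accepted pair. Let $\hat a$ have the least Euclidean norm among the vectors accepted with $\hat h$.
3. Put $\hat C=\hat C_{\hat h}^{\hat a}$.

For each $h$, step 1 is a convex feasibility problem in $h+1$ real variables. Setting the negative eigenvalues of $\hat C$ to zero projects it onto a closed convex set containing $C$. Hence all upper bounds on $\|\hat C-C\|$ below also hold for a nonnegative definite estimator.

**Assumption 2.1.** $X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ for a measurable $g$ and iid $\epsilon_t$. Let $X_{0,m}$ be obtained from $X_0$ by replacing all $\epsilon_i$, $i\le-m$, with independent copies. For some $r>2$ and $L\ge1$, we have $\tau\ge1/L$ and
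$$\nu_{2r}(X_0-X_{0,m})\le L(m+1)^{-4},\qquad m\ge0.$$

This is a form of $L^p$-$m$-approximability [9]. For a nonconstant series it follows from Assumption 2.1 of [23] by Hölder's inequality. In Theorems 2.1–2.3, all order symbols are uniform over the processes that satisfy the assumptions with the same constants. Define
$$B(h)=\min_{a\in\mathcal A_h}\sum_{\ell>h}\|\gamma_\ell^a\|.$$

**Theorem 2.1.** *Under Assumption 2.1,*
$$\|\hat C-C\|^2=O_P\Big(\min_{h\ge1}\Big\{B(h)^2+\frac{h\log(h+1)}T\Big\}\Big).$$

If $\sum|\ell|^\beta\|\gamma_\ell\|<\infty$, the choice $a=(1,0,\dots,0)$ bounds the right side by $O_P((\log T/T)^{2\beta/(2\beta+1)})$. The plug-in theory of [23] assumes $\beta\ge2\mathfrak q$, so under its assumptions $\hat C$ converges faster than the best estimator of order $\mathfrak q$. Much more can be said for ARMA series.

**Assumption 2.2.** There are $p\ge1$, $q\ge0$, $R>1$ and operators with $\|\Psi_i\|_\infty\le L$ such that
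$$\gamma_\ell=\sum_{i=1}^p\Psi_i\gamma_{\ell-i}\qquad\text{for }\ell>q,$$
and $\Phi(z)=I-\sum_i\Psi_iz^i$ is invertible with $\|\Phi(z)^{-1}\|_\infty\le L$ for complex $|z|\le R$.

Every stable functional ARMA($p,q$) series satisfies this. Its innovations need only be uncorrelated, and its moving average part need not be invertible. Let
$$h_{opt}=\min\{h\ge1:B(h)\le T^{-1/2}\}.$$

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, $\hat h=h_{opt}+O_P(\log(h_{opt}+1))$ and*
$$\hat C-C=\big(\hat C_{h_{opt}}-C_{h_{opt}}\big)+O_P\big(h_{opt}^{1/r}T^{-1/2}\big),$$
*where*
$$E\|\hat C_{h_{opt}}-C_{h_{opt}}\|^2=\frac{2h_{opt}}T\big(\sigma^2(C)+O(h_{opt}^{-1/4})\big).$$

Thus the logarithmic factor of Theorem 2.1 disappears. When $h_{opt}\to\infty$, both the bias and the cost of selection are negligible.

We next compare $\hat C$ with all estimators. Write $s_j(\Psi)$ for the singular values of a compact operator. Fix a positive nonincreasing sequence $s_j\to0$, and consider the restriction
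$$s_j(\Psi_i)\le s_j\qquad\text{for all }i,j.\tag{2.3}$$
Put $k_T=\min\{k\ge1:s_k^{2k}\le1/T\}$. Then $k_T\to\infty$ and $k_T=o(\log T)$. Exact constants will be obtained when
$$\log s_{2j}/\log s_j\to1.\tag{2.4}$$

For the lower bound we use the stationary models
$$X_t=\sum_{i=1}^p\Psi_iX_{t-i}+\varepsilon_t,\qquad\varepsilon_t\ \text{iid }N(0,\Sigma).\tag{2.5}$$
Let $\Sigma$ be known and injective. Fix operators $\Psi_i^0$ that satisfy (2.3) and whose polynomial $\Phi$ is invertible for $|z|\le1$. Let $C^0$ be the corresponding long run covariance. Let $\mathcal P_\eta$ consist of the models (2.5) that satisfy (2.3) and $\max_i\|\Psi_i-\Psi_i^0\|_\infty\le\eta$. We always take $\eta>0$ small enough that Assumptions 2.1 and 2.2 hold uniformly in this neighborhood. As in [1], we truncate the loss, and set
$$\mathcal R(\mathcal P,v_T)=\lim_{x\to\infty}\liminf_{T\to\infty}\ \inf_{\tilde C}\ \sup_{\mathcal P}E\min\{\|\tilde C-C\|^2/v_T,\ x\},$$
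where $\tilde C$ ranges over all estimators. A lower bound for $\mathcal R$ also bounds the untruncated risk from below.

**Theorem 2.3.**

*(i) Under Assumptions 2.1 and 2.2 and (2.3), $\|\hat C-C\|^2=O_P(k_T/T)$. If (2.4) also holds, then for every $x$,*
$$E\min\Big\{\frac{T\|\hat C-C\|^2}{2pk_T},\ x\Big\}\le\sigma^2(C)+o(1).$$
*If the $\Psi_i$ have bounded rank, then $\|\hat C-C\|^2=O_P(1/T)$.*

*(ii) For every small $\eta>0$, $\mathcal R(\mathcal P_\eta,2pk_T/T)>0$. If (2.4) holds, then*
$$\mathcal R(\mathcal P_\eta,2pk_T/T)\ge\sigma^2(C^0).$$

The usual assumption on a functional autoregression is simply that its kernels are square integrable.

**Corollary 2.1.** *Let the $\Psi_i^0$ be Hilbert–Schmidt, and let $\mathcal N_\eta$ consist of the models (2.5) with $\max_i\|\Psi_i-\Psi_i^0\|\le\eta$. Then*
$$\lim_{\eta\to0}\mathcal R\Big(\mathcal N_\eta,\ \frac{2p\log T}{T\log\log T}\Big)=\|C^0\|^2+(\operatorname{tr}C^0)^2,$$
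*and $\hat C$ attains this value.*

These bounds concern fixed neighborhoods, and they leave room for faster rates at particular processes. We identify those processes in model (2.5) with $p=1$, $\|\Psi\|_\infty<1$ and any $\Sigma\ne0$. Let $(\mu_j,\varphi_j)$ be the eigenpairs of $\gamma_0$ with $\mu_j>0$, and put
$$\kappa_T=\sum_j\frac{\|C\varphi_j\|^2}{\mu_j+1/T},\qquad\kappa=\sum_j\frac{\|C\varphi_j\|^2}{\mu_j}.$$

For a finite rank operator $\Theta$, let $P_{T,\Theta}$ be the law of the sample when $\Psi$ is replaced by $\Psi+T^{-1/2}\Sigma\Theta$ and the law of $X_1$ is left unchanged. Let $C_{T,\Theta}$ be the long run covariance of the perturbed model. We say that $\tilde C$ has *local rate* $v_T$ if
$$\lim_{x\to\infty}\ \sup_\Theta\ \limsup_{T\to\infty}P_{T,\Theta}\big(\|\tilde C-C_{T,\Theta}\|>xv_T\big)=0.$$

The next estimator uses operator valued weights. Let $J=\lfloor\log\log T\rfloor$, and let $I_0,\dots,I_J$ be consecutive blocks of times, starting at 1, of lengths $n_i=\lfloor2^{-i-2}T\rfloor$. Put
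$$\hat\Gamma_i=\frac1{n_i}\sum_{t\in I_i}X_t\otimes X_t,\qquad M_i=\frac IT+\frac1{n_i}\sum_{t\in I_i}(X_t-X_{t+1})\otimes X_t.$$
Starting from $Q_0=\hat\Gamma_0$, define $W_i=M_0^{-1}Q_{i-1}$ and $Q_i=Q_{i-1}-M_iW_i$. Finally, set
$$\check S=\sum_{i=1}^J\hat\Gamma_iW_i,\qquad\check C=\check S+\check S^*-\hat\Gamma_0,$$
with $\check C=0$ if $M_0$ is not invertible.

**Theorem 2.4.**

*(i) If $\mu_j=O(j^{-1-\delta})$ for some $\delta>0$, then $\check C$ has local rate $(\kappa_T/T)^{1/2}$.*

*(ii) If $\kappa=\infty$, no estimator has local rate $T^{-1/2}$.*

*(iii) For each injective $\Sigma$, the set $\{\kappa=\infty\}$ is a dense $G_\delta$ in the Hilbert–Schmidt operators with $\|\Psi\|_\infty<1$.*

So, under the eigenvalue condition in (i), the local rate $T^{-1/2}$ is attainable if and only if $\gamma_0^{-1/2}C$ is Hilbert–Schmidt.

## 3. Examples

The comparisons in this section are asymptotic. We have not studied finite sample performance.

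### 3.1. Minimax risks

Solving $s_k^{2k}\approx1/T$ in Theorem 2.3 gives the following.

| Bound $s_j$ | Local minimax squared error |
|---|---|
| $e^{-bj}$ | of order $\sqrt{\log T}/T$ |
| $Lj^{-b}$ | $\sim(p/b)\,\sigma^2(C)\log T/(T\log\log T)$ |
| $1/\log(j+1)$ | $\sim p\,\sigma^2(C)\log T/(T\log\log\log T)$ |

In the last two rows the strength of the dependence enters only through $\sigma^2(C)$.

### 3.2. Classical windows

Take (2.5) with $p=1$ and $\Psi=\frac12e\otimes e$, where $\|e\|=1$. Consider any nonrandom symmetric weights $w_\ell\in[0,1]$, applied to autocovariances centered at the true mean. The score $\langle e,X_t\rangle$ is a scalar AR(1) series. For each $\ell$, the absolute bias in the direction $e\otimes e$ is at least a constant times $(1-w_\ell)2^{-\ell}$.

A mean squared error below $T^{-1/2}$ therefore forces $w_\ell\ge1/2$ for all $\ell$ up to a multiple of $\log T$. The spectral density of the score is bounded below, so the variance is then at least a multiple of $\log T/T$. Hence the Bartlett, Parzen, Tukey–Hanning and trapezoidal windows miss every rate in the table, even at their best bandwidth. For this process $\|\hat C-C\|^2=O_P(1/T)$.

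### 3.3. Processes with the parametric rate

For a finite moving average, and for a first order autoregression with $\Psi=\phi I$, $B(h)$ vanishes for large $h$. In the second case, take $a$ proportional to $(1,0,\dots,0,-\phi^h)$. By Theorem 2.2, $\hat C$ is root-$T$ consistent in both cases.

In the setting of Theorem 2.4, suppose that $\Psi=\Sigma^{1/2}\Theta$ with $\Theta$ bounded, as is assumed in [16]. Then $\Sigma\le\gamma_0\le K\Sigma$ for some $K$. The identity
$$C=\Psi(I-\Psi)^{-1}\gamma_0+\gamma_0(I-\Psi^*)^{-1}$$
shows that $\kappa<\infty$. This covers Brownian innovations with the kernel $\frac32\min(t,s)$ simulated in [23], for which $\check C$ is root-$T$ consistent.

## 4. Proofs

The letter $K$ denotes constants that do not depend on $T$ and may change from line to line. We take $\mu=0$, and write $\xi_\ell=\hat\gamma_\ell-\gamma_\ell$, $N_h=\hat C_h-C_h$ and $\mathcal F_t=\sigma(\epsilon_i:i\le t)$.

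For a function $F$ of the innovations, $F^{(i)}$ is obtained by replacing $\epsilon_i$ with an independent copy. For a Bernoulli shift $U_t$, let $\vartheta_i(U)=\nu_{2r}(U_0-U_0^{(-i)})$. Assumption 2.1 gives
$$\vartheta_i(X)+\|\gamma_i\|+\nu_{2r}(E(X_i\mid\mathcal F_0))\le K(i+1)^{-4},\qquad i\ge0.\tag{4.1}$$

**Lemma 4.1.** *Let $U_t,V_t$ be centered Bernoulli shifts in $\mathbb H$ with $\sum_i(\vartheta_i(U)+\vartheta_i(V))\le K$. For finitely supported real arrays,*
$$\nu_{2r}\Big(\sum_tc_tU_t\Big)^2\le K\sum_tc_t^2,\qquad\nu_r\Big(\sum_{t,s}c_{ts}\big(U_t\otimes V_s-E[U_t\otimes V_s]\big)\Big)^2\le K\sum_{t,s}c_{ts}^2.$$

*Proof.* The martingale increments of $F$ are $E(F-F^{(i)}\mid\mathcal F_i)$. Burkholder's inequality in Hilbert space therefore gives, for $b\ge2$,
$$\nu_b(F-EF)^2\le K\sum_i\nu_b(F-F^{(i)})^2.\tag{4.2}$$
For the linear form, $\nu_{2r}(F-F^{(i)})\le\sum_t|c_t|\vartheta_{t-i}(U)$, and Young's convolution inequality applies. For the bilinear form,
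$$F-F^{(i)}=\sum_t(U_t-U_t^{(i)})\otimes\sum_sc_{ts}V_s+\sum_s\Big(\sum_tc_{ts}U_t^{(i)}\Big)\otimes(V_s-V_s^{(i)}).$$
By Hölder's inequality and the linear case,
$$\nu_r(F-F^{(i)})\le K\sum_t\vartheta_{t-i}(U)\Big(\sum_sc_{ts}^2\Big)^{1/2}+K\sum_s\vartheta_{s-i}(V)\Big(\sum_tc_{ts}^2\Big)^{1/2}.$$
Apply Young's inequality again. ∎

**Lemma 4.2.** *Under Assumption 2.1, $\nu_2(\hat\tau-\tau)\le KT^{-1/2}$. For $0\le k\le k'\le T$,*
$$\nu_r\Big(\max_{k\le j\le k'}\Big\|\sum_{\ell=k}^j\xi_\ell\Big\|\Big)\le K\sqrt{\frac{k'-k+1}T}.\tag{4.3}$$
*For $1\le h\le\sqrt T$,*
$$\big|\nu_2(N_h)-(2h\sigma^2(C)/T)^{1/2}\big|\le Kh^{1/4}T^{-1/2}.\tag{4.4}$$

*Proof.* The first claim follows from (4.2) applied to $\sum_t\|X_t\|^2$, together with $\nu_{2r}(\bar X)\le KT^{-1/2}$.

By Lemma 4.1 and (4.1), $\xi_\ell$ differs from $T^{-1}\sum_{t=\ell+1}^T(X_t\otimes X_{t-\ell}-\gamma_\ell)$ by at most $K/T$ in $\nu_r$. Hence a sum of $n$ consecutive $\xi_\ell$ has $\nu_r$ at most $K\sqrt{n/T}$. An initial segment of an interval of length at most $2^d$ is a union of dyadic blocks of distinct lengths. The maximum over such segments therefore has $\nu_r$ at most
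$$KT^{-1/2}\sum_{i=0}^d2^{(d-i)/r}2^{i/2}\le K\sqrt{2^d/T},$$
since $r>2$. This proves (4.3).

For (4.4), use Gordin's decomposition [8]:
$$G_t=\sum_{j\ge1}E(X_{t+j}\mid\mathcal F_t),\qquad D_t=X_t+G_t-G_{t-1}.$$
The $D_t$ are martingale differences with covariance $C$, and (4.1) gives $\vartheta_i(G)+\vartheta_i(D)\le K(i+1)^{-3}$.

Up to an error $Kh/T$ in $\nu_2$, $N_h$ is the centered version of $T^{-1}\sum_{|t-s|\le h}X_t\otimes X_s$, where $1\le s,t\le T$. Replace $X$ by $D$, one factor at a time. Each difference telescopes to a bilinear form with $2T$ coefficients $\pm1/T$. By Lemma 4.1 the cost is $KT^{-1/2}$, and the same holds for deleting the centered diagonal.

Write $x\odot y=x\otimes y+y\otimes x$ and $Y_t=\sum_{\ell=1}^hD_{t-\ell}$. What remains is $T^{-1}\sum_tD_t\odot Y_t$, up to an error $Kh/T$ from the first $h$ summands. The summands are orthogonal, so
$$\sqrt T\,\nu_2(N_h)=\nu_2(D_0\odot Y_0)+O(1).$$

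Let $n=\lfloor\sqrt h\rfloor$. The variables $D'=E(D_0\mid\epsilon_0,\dots,\epsilon_{-n})$ and $Y'=\sum_{\ell=n+1}^hD_{-\ell}$ are independent. Moreover,
$$\nu_4(D_0-D')\le\sum_{i>n}\vartheta_i(D)\le Kn^{-2},\qquad\nu_4(Y_0-Y')\le K\sqrt n.$$
Thus $\nu_2(D_0\odot Y_0)=\nu_2(D'\odot Y')+O(h^{1/4})$. The same comparison holds for independent copies $\tilde D,\tilde Y$ of $D_0,Y_0$. For these,
$$E\|\tilde D\odot\tilde Y\|^2=2E\|\tilde D\|^2E\|\tilde Y\|^2+2E\langle\tilde D,\tilde Y\rangle^2=2h\sigma^2(C).$$
This proves (4.4). ∎

**Lemma 4.3.** *Under Assumption 2.1, let $h\le T$ and $a\in\mathcal A_h$ be nonrandom, and suppose that*
$$\sum_{\ell=h+1}^k\|\gamma_\ell^a\|\le\frac\tau4\sqrt{\frac{(k-h)\log k}T}\qquad\text{for all }k>h.\tag{4.5}$$
*Then $(h,a)$ is accepted with probability at least $1-K(\log(h+1))^{1-r/2}-K/T$.*

*Proof.* We have $P(\hat\tau<\tau/2)\le K/T$. By (4.3) and $\sum|a_j|\le10$, the probability that $\|\sum_{\ell=h+1}^k\xi_\ell^a\|$ exceeds the right side of (4.5) for some $k\le T$ with $2^i\le k-h<2^{i+1}$ is at most $K(\log(h+2^i))^{-r/2}$. Sum over $i\ge0$, using $2\log(h+2^i)\ge\log(h+1)+i\log2$. ∎

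*Proof of Theorem 2.1:* Let $\omega^2$ be the minimum in the theorem, attained at $h_1$, and let $a$ attain $B(h_1)$. Then $\omega^2\ge(\log2)/T$, and $\omega\to0$ uniformly by (4.1).

Fix $x\ge4L$, and let $h_2$ be the least integer with $h_2\log(h_2+1)\ge x^2T\omega^2$. Then $h_2\ge h_1$ and $h_2\log(h_2+1)\le Kx^2T\omega^2$. In particular $4h_2\le T$ for large $T$. Choose $h\ge h_2$ to maximize
$$f(k)=\sum_{\ell=h_2+1}^k\|\gamma_\ell^a\|-\omega\,\frac{k-h_2}{h_2}.$$
Since $f(h_2)=0$ and the sum is at most $\omega$, we have $h\le2h_2$. For $k>h$, maximality gives
$$\sum_{\ell=h+1}^k\|\gamma_\ell^a\|\le\omega\min\Big\{\frac{k-h}{h_2},1\Big\}\le\omega\sqrt{\frac{k-h}{h_2}}\le\frac1x\sqrt{\frac{(k-h)\log k}T}.$$
So (4.5) holds. Since $h_2\to\infty$ uniformly as $x\to\infty$, the pair $(h,a)$ is accepted with probability arbitrarily close to one when $x$ and $T$ are large.

On that event $\hat h\le h$. Interchanging two finite sums gives
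$$\sum_ja_j\hat C^{\hat a}_{\hat h+h-j}=\sum_i\hat a_i\hat C^a_{h+\hat h-i}.$$
By (2.1) and (2.2), the left side is within $20\hat\tau\sqrt{h\log(2h)/T}$ of $\hat C$. The right side is within the same distance of $\hat C_h^a$. Hence $\|\hat C-\hat C_h^a\|\le K\hat\tau x\omega$. Finally, $\nu_r(\hat C_h^a-C)\le2\omega+K\sqrt{h/T}\le Kx\omega$ by (2.1) and (4.3). ∎

*Proof of Theorem 2.2:* Suppose that Hilbert–Schmidt operators $u_0,u_1,\dots$ satisfy $u_n=\sum_i\Psi_iu_{n-i}$ for $n\ge p+q$. Then $\Phi(z)\sum_nu_nz^n$ is a polynomial of degree less than $p+q$. Cauchy's estimate gives
$$\|u_n\|\le KR^{-n}\max_{i<p+q}\|u_i\|.\tag{4.6}$$
Write $h_0=h_{opt}$. Taking $u_n=\gamma_n$ shows that $h_0\le K\log T$, so the last assertion of the theorem follows from (4.4).

Let $a$ attain $B(h_0)$. If $\log n\ge16L^2$, the pair $(h_0+n,a)$ satisfies (4.5). Lemma 4.3 therefore gives $(\hat h-h_0)_+=O_P(1)$. By (4.3) for single lags and a union bound,
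$$\zeta:=\max_{0\le\ell\le\hat h+p+q}\|\xi_\ell\|=O_P(h_0^{1/r}T^{-1/2}).$$

Now take $u_n=\gamma^{\hat a}_{\hat h+1+n}$. This sequence satisfies the recursion, because the scalars $\hat a_j$ commute with the $\Psi_i$. Taking differences in (2.2) for $k\le\hat h+p+q$ yields
$$\beta:=\max_{i<p+q}\|u_i\|\le K\hat\tau\sqrt{\log(\hat h+p+q)/T}+10\zeta=O_P(h_0^{1/r}T^{-1/2}).$$
By (4.6), $B(\hat h+n)\le K\beta R^{-n}$ for all $n\ge0$. Thus $h_0\le\hat h+O_P(\log(h_0+1))$, which proves the first assertion.

For the second, write
$$\hat C-C=N_{h_0}+(N_{\hat h}-N_{h_0})+\sum_j\hat a_j(N_{\hat h-j}-N_{\hat h})+(C_{\hat h}^{\hat a}-C).$$
The second term is $O_P(\sqrt{\log(h_0+1)/T})$ by the first assertion and (4.3). The third has norm at most $2\zeta\sum_jj|\hat a_j|\le20\zeta$. The fourth has norm at most $K\beta$ by (2.1) and (4.6). ∎

The next lemma shows that the $m$ largest singular values can be removed from the bias at a cost of $O(m)$ lags.

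**Lemma 4.4.** *Suppose that Assumptions 2.1 and 2.2 hold with compact $\Psi_i$. Let $m\ge1$ and $\varrho\ge\max(R,2)$ satisfy $2p\varrho^p\max_is_{m+1}(\Psi_i)\le1$. Then $B(h)\le\varrho^{Km-h}$ for all $h\ge1$, where $K$ does not depend on $m$, $\varrho$ or $h$.*

*Proof.* Write $\Psi_i=F_i+E_i$, where $F_i$ is the singular value expansion truncated at rank $m$. Let $d=pm$, and let $U:\mathbb R^d\to\mathbb H$ be an isometry whose range contains the ranges of all $F_i$. After complexification, put
$$Q(z)=\Big(I-\sum_iE_iz^i\Big)^{-1},\qquad V(z)=U^*\sum_iF_iz^i,\qquad Z=I_d-VQU,\qquad D=\det Z.$$
These are analytic near the disc $|z|\le\varrho$, on which $\|Q\|_\infty\le2$ and $\|Z\|_\infty\le\varrho^K$. Since $\Phi=Q^{-1}-UV$, direct multiplication shows that for $|z|\le R$,
$$Z^{-1}=I_d+V\Phi^{-1}U,\qquad D\Phi^{-1}=DQ+QU\operatorname{adj}(Z)VQ.$$
The definition of $Z$ and the first identity give
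$$|D|+|1/D|\le e^{Km}\qquad(|z|\le R).\tag{4.7}$$

Let $\Gamma(z)=\sum_{\ell\ge0}\gamma_\ell z^\ell$. Recall that $\Phi\Gamma$ is a polynomial of degree less than $p+q$, with bounded coefficients. Since $\|\operatorname{adj}Z\|_\infty\le\|Z\|_\infty^{d-1}$, the second identity continues $D\Gamma$ analytically to the larger disc, and
$$|D|+\|D\Gamma\|\le\varrho^{Km}\qquad(|z|\le\varrho).\tag{4.8}$$

Let $P_n$ be the Taylor polynomial of $1/D$ of degree $n$, and put $g=DP_n=\sum_jg_jz^j$. The $g_j$ are real and $g_0=1$. The norm $|f|_*=\sum_j(j+1)|f_j|$ is submultiplicative, so (4.7) and Cauchy's estimate give
$$|1-g|_*\le|D|_*\,|1/D-P_n|_*\le e^{Km}\sum_{j>n}(j+1)R^{-j}.$$
This is at most $1/3$ when $n$ is a sufficiently large fixed multiple of $m$. For that $n$, the vector $a_j=g_j/\sum_{i\le h}g_i$, $0\le j\le h$, has $\sum(j+1)|a_j|\le2$ and so belongs to $\mathcal A_h$.

Also $|P_n|\le\varrho^{Km}$ for $|z|\le\varrho$. By (4.8) and Cauchy's estimate for $g$ and $g\Gamma$,
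$$|g_\ell|+\Big\|\sum_{j\le\ell}g_j\gamma_{\ell-j}\Big\|\le\varrho^{Km-\ell}.$$
Consequently,
$$\sum_{\ell>h}\|\gamma_\ell^a\|\le\frac32\sum_{\ell>h}\Big\|\sum_{j\le\ell}g_j\gamma_{\ell-j}\Big\|+\frac32\sum_{j>h}|g_j|\sum_{\ell\ge0}\|\gamma_\ell\|\le\varrho^{Km-h}$$
after enlarging $K$. ∎

*Proof of Theorem 2.3(i):* Apply Lemma 4.4 with $\varrho=(2ps_{m+1})^{-1/p}$. As $m\to\infty$,
$$h_{opt}\le Km+(1+o(1))\frac{p\log T}{2\log(1/s_{m+1})}.$$
By definition, $2\log(1/s_{k_T})\ge(\log T)/k_T$. The choice $m=k_T$ gives $h_{opt}=O(k_T)$.

Under (2.4), take $m=\lceil\delta k_T\rceil$. Monotonicity gives $\log s_{m+1}\sim\log s_{k_T}$, so $h_{opt}\le(K\delta+p+o(1))k_T$. Since $\delta>0$ is arbitrary, $h_{opt}\le(1+o(1))pk_T$.

If all ranks are at most $m$, let $\varrho\to\infty$ to obtain $B(h)=0$ for $h>Km$. The three claims now follow from Theorem 2.2, because $y\mapsto\min(y^2,x)$ is bounded and Lipschitz. ∎

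The lower bounds use the local asymptotic minimax theorem [26, Theorem 3.11.5] in the following form. Let $\theta$ range over a Euclidean space. Suppose that, under $P_{T,0}$,
$$\log\frac{dP_{T,\theta}}{dP_{T,0}}=\langle\theta,\Delta_T\rangle-\tfrac12\langle\theta,\mathcal I\theta\rangle+o_P(1),\qquad\Delta_T\Rightarrow N(0,\mathcal I),$$
with $\mathcal I$ invertible. Suppose also that a parameter with values in a separable Hilbert space satisfies $b_T(\psi_T(\theta)-\psi_T(0))\to\dot\psi(\theta)$, with $\dot\psi$ linear. Then, for all estimators $\tilde\psi_T$ and every nondecreasing left continuous $f\ge0$,
$$\sup_{F\text{ finite}}\liminf_T\max_{\theta\in F}E_\theta f\big(b_T\|\tilde\psi_T-\psi_T(\theta)\|\big)\ge Ef(\|\dot\psi(\mathcal Z)\|),\qquad\mathcal Z\sim N(0,\mathcal I^{-1}).\tag{4.9}$$

*Proof of Theorem 2.3(ii):*

*Step 1: construction.* Let $e_1,e_2,\dots$ be an eigenbasis of $\Sigma$. Its eigenvalues are positive and tend to zero. Let $U_0:\mathbb R^m\to\mathbb H$ map the standard basis to $e_1,\dots,e_m$, and put
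$$A_i=(1-\delta)U_0^*\Psi_i^0U_0,\quad\Lambda=U_0^*\Sigma U_0,\quad G=\Big(I_m-\sum_iA_i\Big)^{-1},\quad\bar C_0=G\Lambda G^\top.$$
As $m\to\infty$ and $\delta\to0$, we have $U_0A_iU_0^*\to\Psi_i^0$ in operator norm. Hence $U_0\bar C_0U_0^*\to C^0$ in trace norm. Fix $m$ and $\delta\in(0,1)$ with $\max_i\|U_0A_iU_0^*-\Psi_i^0\|_\infty\le\eta/2$.

We choose $k\to\infty$ so that $c=\frac\delta2s_{m(k+1)}$ satisfies
$$c^{k+1}\sqrt T\to\infty.\tag{4.10}$$

- In general, take $k+1=\lfloor(k_T-1)/(4m)\rfloor$. Eventually $c\ge s_{k_T-1}^2$, so $c^{k+1}\ge s_{k_T-1}^{(k_T-1)/2}>T^{-1/4}$.
- Under (2.4), take $k=\lfloor(1-\delta)k_T\rfloor$. The definition of $k_T$ then gives $(k+1)\log(1/c)\sim\frac12(1-\delta)\log T$.

Let $n=pk$. Let $U_1,\dots,U_k$ map the standard basis of $\mathbb R^m$ to further disjoint $m$-tuples of the $e_j$, to be chosen below. For an $m\times m$ matrix $\theta$ in a fixed finite set, define
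$$\Psi_i^\theta=U_0A_iU_0^*+1_{\{i=p\}}\,c\sum_{j=1}^kU_jU_{j-1}^*+\frac{1}{\sqrt{Tn}}\,U_0\theta\sum_{j=1}^kc^{-j}U_j^*.\tag{4.11}$$
The second term stores past values, and the third feeds them back. Their operator norms are $c$ and, by (4.10), $o(c)$. The rank of $\Psi_i^\theta$ is at most $m(k+1)$. For $j\le m(k+1)$ and large $T$,
$$s_j(\Psi_i^\theta)\le(1-\delta)s_j+2c\le s_j.$$
Since $c\to0$, these models eventually belong to $\mathcal P_\eta$.

*Step 2: the hidden autoregression.* Let $Y_t=U_0^*X_t$ and $\varepsilon_t^\perp=(I-U_0U_0^*)\varepsilon_t$. Iterating (2.5) gives
$$U_j^*X_t=c^jY_{t-jp}+\sum_{l=0}^{j-1}c^lU_{j-l}^*\varepsilon_{t-lp},\qquad1\le j\le k.\tag{4.12}$$
The remaining coordinates of $X_t$ equal those of $\varepsilon_t$. Thus the sample is a function of $\mathbf Y=(Y_t)_{1-n-p\le t\le T}$ and $\varepsilon^\perp$, and this function does not involve $\theta$. Furthermore,
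$$Y_t=\sum_{i=1}^pA_iY_{t-i}+\frac\theta{\sqrt{Tn}}\sum_{\ell=p+1}^{p+n}Y_{t-\ell}+U_0^*\varepsilon_t+\theta v_t,\tag{4.13}$$
where $v_t$ is a moving average of order $O(n)$ of the variables $U_j^*\varepsilon_s$, $j\ge1$. For each $T$, choose $U_1,\dots,U_k$ so far out in the eigenbasis that $\nu_2(v_0)\le1/T$.

Let $\bar Y_t$ be the stationary solution of (4.13) without its last term. It is independent of $\varepsilon^\perp$. On the closed unit disc, its autoregressive polynomial is within $O(\sqrt{n/T})$ of the invertible polynomial $I_m-\sum A_iz^i$. Its spectral density $f_\theta$ therefore satisfies
$$(1-K\sqrt{n/T})f_0\le f_\theta\le(1+K\sqrt{n/T})f_0,\qquad f_0\ge I_m/K.\tag{4.14}$$

Given $\varepsilon^\perp$, the vector $\mathbf Y$ is a translate of the Gaussian vector $\bar{\mathbf Y}$. The translation has expected length $O(\sqrt T\,\nu_2(v_0))=o(1)$, and the covariance matrix of $\bar{\mathbf Y}$ is bounded below by (4.14). Hence the total variation distance between $(\mathbf Y,\varepsilon^\perp)$ and $(\bar{\mathbf Y},\varepsilon^\perp)$ tends to zero.

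The matrix $U_0^*CU_0$ differs by $O(n/T^2)$ from the long run covariance $\bar C_\theta$ of $\bar Y$. Since the loss is bounded and Lipschitz, it suffices to bound the risk of estimating $\bar C_\theta$ from $(\bar{\mathbf Y},\varepsilon^\perp)$.

*Step 3: the limit experiment.* By (4.14), the Kullback–Leibler divergence between the laws of the first $n+p$ values of $\bar{\mathbf Y}$ under $\theta$ and under $0$ is $O(n\cdot n/T)=o(1)$. Put $V_t=n^{-1/2}\sum_{\ell=p+1}^{p+n}\bar Y_{t-\ell}$. Under $\theta=0$, the log likelihood ratio is
$$\frac1{\sqrt T}\sum_{t=1}^T(\theta V_t)^\top\Lambda^{-1}U_0^*\varepsilon_t-\frac1{2T}\sum_{t=1}^T(\theta V_t)^\top\Lambda^{-1}\theta V_t+o_P(1).$$
Since $n\to\infty$, $EV_tV_t^\top\to\bar C_0$. By Lemma 4.1, $T^{-1}\sum V_tV_t^\top$ has variance $O(n/T)$. The martingale central limit theorem applies, since fourth moments are bounded. We obtain the setting of (4.9), with information form $\operatorname{tr}(\theta^\top\Lambda^{-1}\theta\bar C_0)$. Thus $\mathcal Z=\Lambda^{1/2}Z\bar C_0^{-1/2}$, where $Z$ has iid standard normal entries.

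The formula $\bar C_\theta=(G^{-1}-\sqrt{n/T}\,\theta)^{-1}\Lambda(G^{-1}-\sqrt{n/T}\,\theta)^{-\top}$ gives
$$\sqrt{T/n}\,(\bar C_\theta-\bar C_0)\to\dot\psi(\theta)=G\theta\bar C_0+\bar C_0\theta^\top G^\top.$$
We have $G\Lambda^{1/2}=\bar C_0^{1/2}O$ with $O$ orthogonal. So $\dot\psi(\mathcal Z)$ has the law of $\bar C_0^{1/2}(Z+Z^\top)\bar C_0^{1/2}$, and $E\|\dot\psi(\mathcal Z)\|^2=2\sigma^2(\bar C_0)$. By (4.9) and monotone convergence,
$$\mathcal R(\mathcal P_\eta,2pk_T/T)\ge\sigma^2(\bar C_0)\lim_T(k/k_T).$$
The limit is $1/(4m)$ in general and $1-\delta$ under (2.4). In the latter case, let $m\to\infty$ and $\delta\to0$. ∎

*Proof of Corollary 2.1:* The class $\mathcal N_\eta$ satisfies (2.3) with $s_j=L_0j^{-1/2}$, where $L_0=\max_i\|\Psi_i^0\|+\eta$. This sequence satisfies (2.4), and $k_T\sim\log T/\log\log T$. The upper bound follows from Theorem 2.3(i), because $C=\Phi(1)^{-1}\Sigma(\Phi(1)^{-1})^*$ is continuous in trace norm as a function of the $\Psi_i$.

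For the lower bound, $U_0A_iU_0^*\to\Psi_i^0$ also holds in Hilbert–Schmidt norm. The last two terms of (4.11) together have Hilbert–Schmidt norm at most $2c\sqrt{m(k+1)}=\delta L_0$. For large $m$ and small $\delta$, the models (4.11) therefore lie in $\mathcal N_\eta$, and the preceding proof applies. ∎

*Proof of Theorem 2.4:* Under $P_{T,0}$, the Cameron–Martin formula gives
$$\log\frac{dP_{T,\Theta}}{dP_{T,0}}=\frac1{\sqrt T}\sum_{t<T}\langle\Theta X_t,\varepsilon_{t+1}\rangle-\frac1{2T}\sum_{t<T}\|\Sigma^{1/2}\Theta X_t\|^2.\tag{4.15}$$
The ergodic theorem and the martingale central limit theorem give local asymptotic normality, and hence contiguity.

(i) Let $\rho=\|\Psi\|_\infty$ and $\Omega=\gamma_0+I/T$. Let $M=\Omega-\gamma_1$, which is the mean of each $M_i$. Write $A^\circ=\Omega^{-1/2}A\Omega^{-1/2}$. We first show that for some $b>0$, with $P_{T,0}$-probability tending to one,
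$$\max_{i\le J}\big(\|(\hat\Gamma_i-\gamma_0)^\circ\|_\infty+\|(M_i-M)^\circ\|_\infty\big)\le T^{-b}.\tag{4.16}$$

It suffices to control the sample covariance of $(\Omega^{-1/2}X_t,\Omega^{-1/2}X_{t+1})$ on each block. Replace $X_t$ by $\sum_{j<l}\Psi^j\varepsilon_{t-j}$, where $l=\lceil\log^2T\rceil$. The expected error is $O(T\rho^l)$. Each block then splits into $l+1$ subsequences, each iid and of length at least $T/\log^4T$. Their common covariance $\Xi$ satisfies
$$\|\Xi\|_\infty\le2,\qquad\operatorname{tr}\Xi\le2\sum_j\frac{\mu_j}{\mu_j+1/T}=O(T^{1/(1+\delta)}).$$
For $n$ iid centered Gaussian vectors in a Hilbert space, Koltchinskii and Lounici [13] prove that
$$E\|\hat\Xi-\Xi\|_\infty\le K\Big(\sqrt{\|\Xi\|_\infty\operatorname{tr}\Xi/n}+\operatorname{tr}\Xi/n\Big).$$
Markov's inequality and a union bound over the blocks give (4.16).

Next put $\Psi_T=\Psi\gamma_0\Omega^{-1}$, so that $\|\Psi_T\|_\infty\le\rho$ and $M=(I-\Psi_T)\Omega$. By Cauchy–Schwarz, $\|\gamma_1^\circ\|_\infty\le1$. Also $\gamma_1^\circ=\Omega^{-1/2}\Psi_T\Omega^{1/2}$. Hence $\|(\gamma_1^\circ)^n\|_\infty\le\min(1,K\sqrt T\rho^n)$, and
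$$\|(M^\circ)^{-1}\|_\infty\le K\log T.$$
On the event (4.16), the same bound holds for $M_0$. Since $Q_i=(M_0-M_i)W_i$, it follows that for large $T$,
$$\|\Omega^{1/2}W_{i+1}\|\le T^{-b/2}\|\Omega^{1/2}W_i\|,\qquad\|Q_J\|\le K\|\Omega^{1/2}W_J\|.\tag{4.17}$$

To bound $W_1$, let $\Delta=(\hat\Gamma_0-\gamma_0)^\circ$. On the event (4.16),
$$\|\Omega^{-1/2}(\hat\Gamma_0-\gamma_0)\|^2=\operatorname{tr}(\Delta^2\gamma_0)+T^{-1}\operatorname{tr}\Delta^2\le T^{-b}(2\tau+\operatorname{tr}\hat\Gamma_0).$$
Since $\|\Omega^{-1/2}\gamma_0\|^2\le\tau$, we get $\Omega^{1/2}W_1=\Omega^{-1/2}S_T+o_P(1)$, where $S_T=(I-\Psi_T)^{-1}\gamma_0$. With $S=(I-\Psi)^{-1}\gamma_0$,
$$S-S_T=T^{-1}(I-\Psi_T)^{-1}\Psi\Omega^{-1}S,\qquad S=C+\gamma_0-\gamma_0(I-\Psi^*)^{-1}.$$
Now $\|\Omega^{-1/2}\|_\infty^2\le T$ and $\|\Omega^{-1/2}C\|^2=\kappa_T\ge\kappa_1>0$. These identities therefore give
$$\|\Omega^{-1/2}S_T\|\le K\|\Omega^{-1/2}S\|\le K\sqrt{\kappa_T}.$$
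Together with (4.17), this shows that with probability tending to one,
$$\sum_{i=1}^J2^i\|\Omega^{1/2}W_i\|\le K\sqrt{\kappa_T},\qquad\|Q_J\|\le\sqrt{\kappa_T/T},\qquad\hat\Gamma_i\le2\Omega\ \text{ for all }i.\tag{4.18}$$
By contiguity, the same holds under each $P_{T,\Theta}$, with the same $K$.

Work now under $P_{T,\Theta}$. Let $\Psi'$, $\gamma_0'$ and $\varepsilon_t$ be the operator, the stationary covariance and the innovations of that model. Since $(I-\Psi')X_t=X_t-X_{t+1}+\varepsilon_{t+1}$,
$$(I-\Psi')\check S=\hat\Gamma_0-Q_J-\frac1T\sum_{i=1}^JW_i+\sum_{i=1}^J\frac1{n_i}\sum_{t\in I_i}\varepsilon_{t+1}\otimes W_i^*X_t.$$
On (4.18), the second and third terms have norm at most $K\sqrt{\kappa_T/T}$. The last term is a martingale transform, since $W_i$ is known at the first time in $I_i$. On (4.18), its predictable quadratic variation is at most
$$2\operatorname{tr}\Sigma\sum_in_i^{-1}\|\Omega^{1/2}W_i\|^2\le K\kappa_T/T.$$
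Stop it before this level is exceeded. Chebyshev's inequality then shows that the probability that (4.18) holds and this term exceeds $x\sqrt{\kappa_T/T}$ in norm is at most $K/x^2$.

Finally, Lemma 4.1 gives $E\|\hat\Gamma_0-\gamma_0'\|\le KT^{-1/2}$, the initial condition contributing $O(1/T)$. For each $\Theta$ these bounds hold for large $T$, with constants free of $\Theta$. Since $C_{T,\Theta}=S'+S'^*-\gamma_0'$ with $S'=(I-\Psi')^{-1}\gamma_0'$, part (i) follows.

(ii) Let $\Sigma e=\lambda e$ with $\|e\|=1$ and $\lambda>0$. Take $\Theta=\lambda^{-1}e\otimes v$, with $v\in\operatorname{span}(\varphi_1,\dots,\varphi_d)$. By (4.15), the information form is $\langle v,\gamma_0v\rangle/\lambda$. With $G=(I-\Psi)^{-1}$,
$$\sqrt T(C_{T,\Theta}-C)\to Ge\otimes Cv+Cv\otimes Ge.$$
The squared norm of this limit is at least $2\|Ge\|^2\|Cv\|^2$.

For $\mathcal Z$ as in (4.9), the Gaussian quadratic form $Y_d=\|C\mathcal Z\|^2$ has mean $\lambda\sum_{j\le d}\|C\varphi_j\|^2/\mu_j$, which tends to infinity with $d$. Since $Ee^{-Y_d}\le(1+2EY_d)^{-1/2}$, we have $Y_d\to\infty$ in probability. Apply (4.9) with $f=1_{(x,\infty)}$ and let $d\to\infty$. The supremum in the definition of the local rate $T^{-1/2}$ then equals 1 for every $x$.

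(iii) Each $\kappa_T$ is continuous in $\Psi$, and $\kappa=\sup_T\kappa_T$. So $\{\kappa>N\}$ is open, and by Baire's theorem it suffices to show that it is dense.

Use (4.11) with $p=1$ and $\theta=0$, but now choose $k$ and $c$ freely. First fix $m$ and $\delta$ so that $U_0A_1U_0^*$ is close to a given operator. Then take $k$ large, and $c>0$ with $c\sqrt{mk}$ small. For a unit vector $y\in\mathbb R^m$, let $v=\sum_{j=1}^kc^{-j}U_jy$.

By (4.12), $\langle v,X_t\rangle$ is $\sum_{j=1}^k\langle y,Y_{t-j}\rangle$ plus a term independent of $Y$. That term has variance at most 1 if the $U_j$ are chosen far enough out. Hence $\langle v,\gamma_0v\rangle\le Kk$ and $U_0^*Cv=k\bar C_0y$, with $K$ free of $k$ and $c$. By Cauchy–Schwarz, $\|Cv\|^2\le\kappa\langle v,\gamma_0v\rangle$. Thus $\kappa\ge k/K$, which exceeds $N$ for large $k$. ∎
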